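\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\cof}{cof}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
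\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of the optimality conditions for a hybrid control problem
in damped hyperelasticity with constant global volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Court's first-order optimality conditions for a damped
hyperelastic body of constant total volume, when both a distributed control and an
observation time are optimized. The pressure is represented as the boundary flux of a
one-dimensional heat equation. This makes the linearized system triangular up to a
contraction, and the optimality conditions then follow from the chain rule. The only
parabolic result used is maximal $L^p$-regularity for the scalar heat equation. We work
with $p>3$, on a smooth domain whose clamped and free boundaries do not meet, and with a
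stress of class $C^1$ on $W^{1,p}$. The optimal state need not be small: it suffices that
the area of the deformed free boundary never vanishes. The condition on the observation
time requires the rescaled surface load to be differentiable with respect to that time,
and contains an additional term when this derivative is not zero.
\end{abstract}

\noindent\textbf{Keywords:} hybrid optimal control, nonlinear elastodynamics, volume
constraint, maximal regularity, boundary layer.

\noindent\textbf{AMS classification (2020):} 49K20, 74B20, 35K61.

\tableofcontents

\section{Introduction}

An elastic wall that encloses an incompressible fluid can change its shape but not the
volume of its cavities. The heart muscle is an example. The pressure in the cavities is
then an unknown function of time, and one may wish to act on the wall so that this
pressure rises as fast as possible, at a moment that is also to be chosen.
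Court~\cite{Court} formulated this as an optimal control problem and derived necessary
optimality conditions. We give a shorter proof of his main result,
\cite[Theorem~4.9]{Court}.

\subsection{The damped system with constant volume}

The displacement $u$ and the pressure $\pp=\pp(t)$ satisfy
\begin{equation}\label{state}
\begin{aligned}
\ddot u-\kappa\Delta\dot u-\divg\sigma(\nabla u)&=f(\xi)
 &&\text{in }\Omega\times(0,T),\\
\kappa\p_n\dot u+\sigma(\nabla u)n+\pp\,N(u)&=g
 &&\text{on }\Gamma_N\times(0,T),\\
V(u)&=V(u_0)&&\text{in }(0,T),
\end{aligned}
\end{equation}
with $u=0$ on $\Gamma_D$ and $(u,\dot u)(0)=(u_0,\dot u_0)$. Here $\kappa>0$, $\xi$ is
the control, and
\[
V(u)=\int_\Omega\det(\mathrm I+\nabla u)\dd x,\qquad
N(u)=\cof(\mathrm I+\nabla u)\,n .
\]
The last equation of \eqref{state} is called the global injectivity condition in
\cite{Court}, after Ciarlet and Ne\v{c}as~\cite{CN}. Local-in-time solvability of
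\eqref{state} is the subject of \cite{CourtWP}.

\subsection{The hybrid problem}

The aim is to maximize, over the control $\xi$ and the time $\tau$, the quantity
\[
\int_0^T c(u,\dot u,\xi)\dd t+\phi^{(1)}(u,\dot u)(\tau)+\phi^{(2)}(u,\dot u)(T).
\]
The middle term may also involve a second time $\tau+\varepsilon$, as in
$(\pp(\tau+\varepsilon)-\pp(\tau))/\varepsilon$. Court, Kunisch and Pfeiffer
\cite{CKP1,CKP2} treated such problems by rescaling time, so that $\tau$ becomes a
coefficient in the equation. In the abstract setting of \cite{CKP1}, unique solvability
of the linearized equation is a hypothesis. For \eqref{state} it is the main difficulty,
because the pressure is determined only through a nonlocal constraint.

In \cite{Court} this difficulty is approached in stages. Weak solutions are built for the
system linearized at rest, and their regularity is raised by energy estimates. The time
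exponent is then changed, the pressure is recovered, the space exponent is changed, and
inhomogeneous constraints are lifted. Small nonzero states are reached by perturbation.
Two sensitivity systems and several integrations by parts then lead to the theorem.

\subsection{Methodology}

We replace these stages by one substitution. Let $w(t,r)$ solve the heat equation on an
interval, let $r(x)$ be the distance to $\Gamma_N$, and let $M$ be a smooth approximation
of $N(u)$. We write the linearized velocity and pressure as
\[
z_1=v+w(t,r(x))\,M,\qquad \qq=\kappa\,\p_r w(t,0).
\]
To leading order, the normal derivative of the layer cancels the pressure. So $v$ solves
an ordinary Neumann problem, and the volume constraint becomes a Dirichlet condition for
$w$. The remaining terms are removed by a Neumann series. No weak solution or energy
estimate is needed, and neither is smallness of the state, nor symmetry or coercivity of
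the elasticity tensor. The optimality conditions follow by differentiating the objective
along one admissible curve.

The rescaling of time, the functional setting and the definition of the adjoint state by
transposition come from \cite{CKP1,Court}, and our final computation follows the pattern
of \cite[Section~3]{CKP1}. The constraint is differentiated in time as in \cite{CourtWP}.
Approximating a boundary problem by a one-dimensional one in the normal direction is a
classical idea, and the exponentially weighted norm is Bielecki's~\cite{Bielecki}. Our
contribution is to use these devices to eliminate the pressure. No result of
\cite{Court,CourtWP,CKP1,CKP2} is used in the proofs.

Two conventions are implicit in the proof of \cite[Theorem~4.9]{Court}, and we make them
explicit. First, the volume term of the Hamiltonian is normalized so that it vanishes on
admissible states. Second, the rescaled surface load does not depend on $\tau$, as is the
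case when $g$ is constant in time. Without either convention the identity for $\tau$ can
fail (Appendix~\ref{app-ex}). Theorem~\ref{main} contains the result so understood, and
gives the missing term for loads that depend differentiably on $\tau$.

Section~\ref{sec-not} fixes the setting, Section~\ref{sec-well} solves the linearized
system, and Section~\ref{sec-opt} derives the optimality conditions. The Appendix
contains a routine differentiability proof and the two examples.

\section{Notation and assumptions}\label{sec-not}

\subsection{Geometry and the volume constraint}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded smooth domain with outer normal $n$.
Its boundary is the disjoint union of two nonempty closed sets $\Gamma_D$ and $\Gamma_N$.
Fix $p>3$ and set
\[
\WW=\{v\in W^{2,p}(\Omega;\R^d): v|_{\Gamma_D}=0\}.
\]
Since $W^{1,p}(\Omega)$ is a Banach algebra, $V:\WW\to\R$ and
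$N:\WW\to W^{1-1/p,p}(\Gamma_N)$ are continuous polynomials. Piola's identity
$\divg\cof(\mathrm I+\nabla u)=0$ gives
\begin{equation}\label{piola}
V'(u)v=\int_\Omega\cof(\mathrm I+\nabla u):\nabla v\dd x
=\int_{\Gamma_N}v\cdot N(u)\dd\Gamma,\qquad u,v\in\WW .
\end{equation}

\subsection{Functional spaces}

Put $\alpha=\frac12-\frac1{2p}$ and $\beta=1-\frac1{2p}$. Both exceed $1/p$. Omitting
the target $\R^d$ of vector fields, we define
\begin{align*}
\cY&=W^{1,p}(0,T;\WW),&
\cV&=L^p(0,T;\WW)\cap W^{1,p}(0,T;L^p(\Omega)),\\
\cF&=L^p(0,T;L^p(\Omega)),&
\cG&=L^p(0,T;W^{1-1/p,p}(\Gamma_N))\cap W^{\alpha,p}(0,T;L^p(\Gamma_N)),\\
\cP&=W^{\alpha,p}(0,T;\R),&
\cQ&=W^{\beta,p}(0,T;\R).
\end{align*}
A left subscript $0$ denotes the subspace of functions vanishing at time $0$. States and
right-hand sides belong respectively to
\[
\cZ=\cY\times\cV\times\cP,\qquad
\cD=L^p(0,T;\WW)\times\cF\times{}_0\cG\times{}_0\cQ .
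\]
We use three standard facts on $W^{\theta,p}(0,T;X)$, where $X$ is a Banach space and
$1/p<\theta\le1$.
\begin{itemize}
\item[(F1)] It embeds in $C^{\theta-1/p}([0,T];X)$. A bounded multilinear map between
Banach spaces, applied at each time, is bounded between the corresponding spaces
$W^{\theta,p}$.
\item[(F2)] Bi-Lipschitz changes of time and even reflection to $(-T,T)$ are bounded
operations. So is extension by zero to $(-T,T)$, for functions vanishing at $0$.
\item[(F3)] For $\theta<1$ and $\rho>0$, we have
$\|z\|_{W^{\theta,p}}\le\rho\|z\|_{W^{1,p}}+C_\rho\|z\|_{L^p}$. Likewise, on an interval,
$\|w\|_{W^{1,p}}\le\rho\|w\|_{W^{2,p}}+C_\rho\|w\|_{L^p}$.
\end{itemize}

We also use classical maximal regularity for the scalar heat equation with Dirichlet or
Neumann data on each boundary component; see \cite[Theorem~3.1]{Amann}, and also
\cite[Chapter~IV]{LSU} and \cite{Pruss}. We state it for the two domains that we need.

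\begin{theorem}[Heat equation]\label{heat}
\textup{(a)} The maps $v\mapsto v|_{\Gamma_N}$ and $v\mapsto\p_nv$ are bounded from $\cV$
to $W^{\beta,p}(0,T;L^p(\Gamma_N))$ and to $\cG$, respectively. The map
$v\mapsto(\dot v-\kappa\Delta v,\kappa\p_nv)$ is an isomorphism from ${}_0\cV$ onto
$\cF\times{}_0\cG$.

\textup{(b)} For $\delta>0$, let $\cB$ be the Banach space of scalar functions
$w\in L^p(0,T;W^{2,p}(0,\delta))\cap W^{1,p}(0,T;L^p(0,\delta))$ such that
\[
\dot w=\kappa w_{rr},\qquad w(0,\cdot)=0,\qquad w(\cdot,\delta)=0 .
\]
Then $w\mapsto w(\cdot,0)$ is an isomorphism from $\cB$ onto ${}_0\cQ$, and
$w\mapsto\kappa w_r(\cdot,0)$ is an isomorphism from $\cB$ onto ${}_0\cP$.
\end{theorem}

\subsection{Assumptions on the stress and on the state}

\begin{description}
\item[(A)] The function $\sigma:\R^{d\times d}\to\R^{d\times d}$ is $C^1$, and
$A\mapsto\sigma(A)$ is a $C^1$ map of $W^{1,p}(\Omega;\R^{d\times d})$ into itself.
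\end{description}
This is the form in which Assumption A1 of \cite{Court} is used there; it is spelled out
in \cite[Section~2.3]{CourtWP}. It holds for every strain energy of class $C^3$.
Assumptions A2 and A3 of \cite{Court} are not needed.

For $y=(y_0,y_1,\pp)$, which stands for $(u,\dot u,\pp)$, we collect the nonlinear terms
in
\[
\Psi(y)=\big(0,\ -\divg\sigma(\nabla y_0),\ \sigma(\nabla y_0)n+\pp N(y_0),\
V'(y_0)y_1\big).
\]
The next lemma, proved in Appendix~\ref{app-lem}, shows that they require less than one
time derivative of $y_0$.

\begin{lemma}\label{smooth}
Under \textup{(A)}, the map $\Psi$ is $C^1$ from $W^{\beta,p}(0,T;\WW)\times\cV\times\cP$
to $\{0\}\times\cF\times\cG\times\cQ$.
\end{lemma}

We call $y\in\cZ$ \emph{nondegenerate} if
\[
\nu(t):=\int_{\Gamma_N}|N(y_0(t))|^2\dd\Gamma>0\qquad\text{for all }t\in[0,T].
\]
Since $|N(y_0)|\dd\Gamma$ is the deformed area element, this says that the free boundary
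keeps a positive area. It holds whenever $\mathrm I+\nabla y_0$ is invertible, and in
particular for the small states considered throughout \cite{Court}.

\section{Wellposedness of the linearized system}\label{sec-well}

Fix $y\in\cZ$. Write $N=N(y_0)$, $\ell(v)=\int_{\Gamma_N}v\cdot N\dd\Gamma$ and
$K=\p_{y_0}\Psi(y)$, so that
\[
Kz_0=\big(0,\ -\divg(\sigma'(\nabla y_0)\nabla z_0),\
(\sigma'(\nabla y_0)\nabla z_0)n+\pp N'(y_0)z_0,\ V''(y_0)(z_0,y_1)\big).
\]
For $z=(z_0,z_1,\qq)\in{}_0\cZ$, set
\begin{equation}\label{defL}
Lz=\big(\dot z_0-z_1,\ \dot z_1-\kappa\Delta z_1,\ \kappa\p_nz_1+\qq N,\ \ell(z_1)\big)
+Kz_0 .
\end{equation}

\begin{proposition}\label{iso}
Assume \textup{(A)}, and let $y\in\cZ$ be nondegenerate. Then $L$ is an isomorphism from
${}_0\cZ$ onto $\cD$.
\end{proposition}

\begin{proof}
\emph{Step 1: substitution.} Let $r(x)=\operatorname{dist}(x,\Gamma_N)$. Choose
$\delta>0$ so that the collar $\{x\in\overline\Omega:r(x)\le\delta\}$ misses $\Gamma_D$
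and carries smooth normal coordinates. There $|\nabla r|=1$, and $\p_nr=-1$ on $\Gamma_N$.

Let $\eta>0$, to be fixed in Step 3. By density there is a smooth field $M$ on
$[0,T]\times\Gamma_N$ with
\[
\|M-N\|_{W^{1,p}(0,T;W^{1-1/p,p}(\Gamma_N))}\le\eta .
\]
Extend $M$ constantly along normals, and multiply it by a smooth function of $r$ equal to
$1$ near $0$ and to $0$ for $r\ge\delta/2$. Then $M$ is smooth on
$[0,T]\times\overline\Omega$, and $\p_nM=0$ on $\Gamma_N$. Below, constants $C$ are
independent of $\eta$ and $M$, whereas constants $C_M$ may depend on both.

For $w\in\cB$, regard $w$ and $w_r$ as functions on the collar through $r=r(x)$. Then
$w\mapsto wM$ is bounded from $\cB$ to ${}_0\cV$. We substitute
\begin{equation}\label{subst}
z_1=v+wM,\qquad \qq=\kappa w_r(\cdot,0).
\end{equation}
By Theorem~\ref{heat}(b), the map $X=(z_0,v,w)\mapsto z$ is an isomorphism from
${}_0\cY\times{}_0\cV\times\cB$ onto ${}_0\cZ$. On $\Gamma_N$ we have
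$\kappa\p_n(wM)=-\qq M$. Hence $Lz=L_0X+RX$, where
\begin{align*}
L_0X&=\big(\dot z_0-v-wM,\ \dot v-\kappa\Delta v,\ \kappa\p_nv,\
\ell(v)+\nu\,w(\cdot,0)\big),\\
RX&=\big(0,\ (\p_t-\kappa\Delta)(wM),\ \qq\,(N-M),\ w(\cdot,0)\,\ell(M-N)\big)+Kz_0 .
\end{align*}
Both operators take values in $\cD$.

\emph{Step 2: the triangular part and the remainder.} Given
$\ff=(f_0,f_1,f_2,h)\in\cD$, the equation $L_0X=\ff$ has exactly one solution. Its second
and third components determine $v$, by Theorem~\ref{heat}(a). The fourth reads
$w(\cdot,0)=(h-\ell(v))/\nu$. This function is in ${}_0\cQ$ by (F1), because
$1/\nu\in W^{1,p}(0,T)$, so it determines $w$ by Theorem~\ref{heat}(b). Integrating the
first component gives $z_0$. The field $M$ enters only this last operation, so
\begin{equation}\label{tri}
\|w\|_{\cB}\le C\|\ff\|_{\cD},\qquad \|z_0\|_{\cY}\le C_M\|\ff\|_{\cD}.
\end{equation}

Since $\dot w=\kappa w_{rr}$ and $|\nabla r|=1$, the highest derivatives of $w$ cancel
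in $R$:
\[
(\p_t-\kappa\Delta)(wM)=w\,(\dot M-\kappa\Delta M)
-\kappa w_r\big(M\Delta r+2(\nabla r\cdot\nabla)M\big).
\]
Using (F1) for the terms containing $M-N$, and Lemma~\ref{smooth} for $K$, we obtain
\[
\|RX\|_{\cD}\le C\eta\|w\|_{\cB}
+C_M\big(\|w\|_{L^p(0,T;W^{1,p}(0,\delta))}+\|z_0\|_{W^{\beta,p}(0,T;\WW)}\big).
\]
Put $m(t)=\|w(t)\|_{L^p(0,\delta)}+\|z_0(t)\|_{\WW}$ and $S=RL_0^{-1}$. Apply (F3), with
$\rho$ small in terms of $\eta$ and $M$. Together with \eqref{tri} and (F1), this gives
\begin{equation}\label{rem}
\|S\ff\|_{\cD}\le C\eta\|\ff\|_{\cD}+C_M\|m\|_{L^p(0,T)},\qquad
m(T)\le C_M\|\ff\|_{\cD}.
\end{equation}

\emph{Step 3: Neumann series.} Extend $X$, $\ff$ and $S\ff$ to $(-T,0)$ by zero, and
extend $y$ and $M$ by even reflection. The operators $L_0$ and $R$ are local in time, so
the equations $L_0X=\ff$ and $RX=S\ff$ hold on $(-T,T)$. For $t\in[0,T]$, let
$\|\cdot\|_t$ be the norm of $\cD$ taken over the window $(t-T,t)$.

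Step 2 applies on each window, since the window has length $T$ and $X$ vanishes at its
left end. The constants can be taken independent of $t$. Indeed, $\min\nu$ is unchanged,
and the norms of $N$, $M$ and $M-N$ used above grow by at most a fixed factor. Moreover,
the translates of $y$ form a compact subset of $\cZ$, on which $\p_{y_0}\Psi$ is bounded.
Thus \eqref{rem} becomes
\[
\|S\ff\|_t\le C\eta\|\ff\|_t+C_M\|m\|_{L^p(0,t)},\qquad m(t)\le C_M\|\ff\|_t,
\qquad 0\le t\le T.
\]
Now fix $\eta$ with $C\eta\le\frac12$, and then fix $M$. For $\lambda>0$, the norm
$|\ff|_\lambda=\sup_{0\le t\le T}e^{-\lambda t}\|\ff\|_t$ is equivalent to that of $\cD$,
by (F2). The second inequality gives
$\|m\|_{L^p(0,t)}\le C_M(p\lambda)^{-1/p}e^{\lambda t}|\ff|_\lambda$, and so the first
gives
\[
|S\ff|_\lambda\le\big(\tfrac12+C_M(p\lambda)^{-1/p}\big)|\ff|_\lambda .
\]
For large $\lambda$, the operator $S$ is a strict contraction. Therefore
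$L_0+R=(\mathrm{Id}+S)L_0$ is an isomorphism, and so is $L$.
\end{proof}

\section{The control problem and its optimality conditions}\label{sec-opt}

\subsection{Transformation of the problem}

Fix $\varepsilon\in(0,T)$ and $\tilde\varepsilon\in(0,1)$, or else
$\varepsilon=\tilde\varepsilon=0$. For $\tau\in(0,T-\varepsilon)$, let $\mu(\cdot,\tau)$
be the piecewise affine bijection of $[0,2]$ onto $[0,T]$ that sends
$0,1,1+\tilde\varepsilon,2$ to $0,\tau,\tau+\varepsilon,T$. In this section all spaces
are taken over $(0,2)$, and a dot is a derivative in $s\in(0,2)$. On the three successive
subintervals,
\[
\dot\mu=\tau,\quad\frac{\varepsilon}{\tilde\varepsilon},\quad
\frac{T-\tau-\varepsilon}{1-\tilde\varepsilon},
\qquad\qquad
\dot\mu_\tau:=\p_\tau\dot\mu=1,\quad0,\quad-\frac1{1-\tilde\varepsilon}.
\]
The middle interval is absent if $\varepsilon=0$.

Set $y=(u,\dot u,\pp)\circ\mu$ and $g^\tau=g\circ\mu(\cdot,\tau)$, and keep the letter
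$\xi$ for the rescaled control. If $\dot y_0=\dot\mu y_1$ and $y_0(0)=u_0$, the constraint
$V(y_0)=V(u_0)$ is equivalent to $V'(y_0)y_1=0$. So \eqref{state} becomes
\begin{equation}\label{stateS}
E(y,\tau)=(0,f(\xi),g^\tau,0),\qquad (y_0,y_1)(0)=(u_0,\dot u_0),
\end{equation}
where
\[
E(y,\tau)=\big(\dot y_0/\dot\mu-y_1,\ \dot y_1/\dot\mu-\kappa\Delta y_1,\
\kappa\p_ny_1,\ 0\big)+\Psi(y).
\]
A triple $(y,\xi,\tau)\in\cZ\times\cX\times(0,T-\varepsilon)$ is \emph{admissible} if it
satisfies \eqref{stateS}. We ask for only one time derivative of $y_0$, because
$\dot y_0=\dot\mu y_1$ may jump. The transformed problem is
\begin{equation}\label{pb}\tag{$\tilde{\mathrm P}$}
\text{maximize}\quad J(y,\xi,\tau)=\int_0^2\dot\mu\,c(y_0,y_1,\xi)\dd s+\phi(y)
\quad\text{over admissible triples}.
\end{equation}
We assume the following on the data.
\begin{description}
\item[(B)] The control space $\cX$ is a Banach space. The maps $f:\cX\to\cF$,
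$c:\cY\times\cV\times\cX\to L^1(0,2)$ and $\phi:\cZ\to\R$ are Fr\'echet differentiable.
The loads $g^\tau$ belong to $\cG$, and $g^\tau(0)$ does not depend on $\tau$.
\end{description}
This covers $\phi(y)=\phi^{(1)}(y_0,y_1)(1)+\phi^{(2)}(y_0,y_1)(2)$ with $\phi^{(1)}$ and
$\phi^{(2)}$ differentiable on the trace space, as well as
$\phi(y)=(\pp(1+\tilde\varepsilon)-\pp(1))/\varepsilon$. Any family $g^\tau$ as in (B) is
allowed, for instance a fixed element of $\cG$. All arguments are local, so the maps in
(A) and (B) need only be defined near the triple under study.

From now on we assume (A) and (B), and fix an admissible triple $(y,\xi,\tau)$ with $y$
nondegenerate. We put
\[
F=\kappa\Delta y_1+\divg\sigma(\nabla y_0)+f(\xi),\qquad L=\p_yE(y,\tau).
\]
The change of time $t=\mu(s,\tau)$ turns $L$ into \eqref{defL}. By (F2) and
Proposition~\ref{iso}, $L:{}_0\cZ\to\cD$ is an isomorphism.

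\subsection{Variations of the state}

\begin{proposition}\label{curve}
Let $\hat\xi\in\cX$ and $\hat\tau\in\R$. If $\hat\tau\ne0$, assume that the derivative
$\p_\tau g^\tau$ exists in $\cG$ at $\tau$. Then for small $|\rho|$ there are admissible
triples $(y+\rho z+o(\rho),\,\xi+\rho\hat\xi,\,\tau+\rho\hat\tau)$, where $z\in{}_0\cZ$
solves
\begin{equation}\label{tangent}
Lz=\Big(\hat\tau\frac{\dot\mu_\tau}{\dot\mu}y_1,\ \
f'(\xi)\hat\xi+\hat\tau\frac{\dot\mu_\tau}{\dot\mu}F,\ \
\hat\tau\,\p_\tau g^\tau,\ \ 0\Big).
\end{equation}
\end{proposition}

\begin{proof}
The map $(k,\tau')\mapsto E(y+k,\tau')-E(y,\tau)$ sends
${}_0\cZ\times(0,T-\varepsilon)$ into $\cD$. It is $C^1$, by Lemma~\ref{smooth} and
because $1/\dot\mu\in L^\infty(0,2)$ depends smoothly on $\tau'$. At $(0,\tau)$ its
partial derivatives are the isomorphism $L$ and
\[
-\frac{\dot\mu_\tau}{\dot\mu^2}(\dot y_0,\dot y_1,0,0)
=-\frac{\dot\mu_\tau}{\dot\mu}(y_1,F,0,0).
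\]
By the implicit function theorem, the equation $E(y+k,\tau')-E(y,\tau)=\ff$ has a $C^1$
solution $k(\ff,\tau')$ near $(0,\tau)$, with $k(0,\tau)=0$. Take
$\tau'=\tau+\rho\hat\tau$ and
$\ff=(0,\,f(\xi+\rho\hat\xi)-f(\xi),\,g^{\tau'}-g^\tau,\,0)$, and differentiate at
$\rho=0$.
\end{proof}

\subsection{The adjoint state}

As in \cite{Court}, the adjoint state is defined by transposing the system
\begin{equation}\label{lin}
(Lz)_1=f_0,\qquad (Lz)_2=f_1,\qquad (Lz)_3=f_2,\qquad \ell(z_0)=0,
\end{equation}
for $z\in{}_0\cZ$, in which the constraint is not differentiated. The function
$\ell(z_0)=V'(y_0)z_0$ vanishes at $s=0$, and the first equation gives
\[
\frac1{\dot\mu}\frac{\mathrm d}{\mathrm ds}\ell(z_0)
=V''(y_0)(y_1,z_0)+\ell(z_1+f_0)=(Lz)_4+\ell(f_0).
\]
Hence \eqref{lin} is equivalent to
\begin{equation}\label{lin2}
Lz=(f_0,f_1,f_2,-\ell(f_0)).
\end{equation}
It therefore has a unique solution for all $f_1\in\cF$, $f_2\in{}_0\cG$ and $f_0$ in the
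space $\cD_0=\{f_0\in L^p(0,2;\WW):\ell(f_0)\in{}_0\cQ\}$, which carries the graph norm.

\begin{definition}\label{adj}
An \emph{adjoint state} is a triple
$(\zeta_0,\zeta_1,\zeta_N)\in\cD_0'\times\cF'\times({}_0\cG)'$ such that
\begin{equation}\label{transp}
\zeta_0(f_0)+\zeta_1(f_1)+\zeta_N(f_2)=-J'_y(y,\xi,\tau)z
\end{equation}
for all $(f_0,f_1,f_2)\in\cD_0\times\cF\times{}_0\cG$, where $z$ solves \eqref{lin}.
\end{definition}

\begin{proposition}\label{adjex}
There is exactly one adjoint state. Moreover, there are functions, again denoted by
$\zeta_0\in L^{p'}(0,2;\WW')$ and $\zeta_1\in L^{p'}(0,2;L^{p'}(\Omega))$, such that
\begin{equation}\label{dens}
\zeta_i(f_i)=\int_0^2\dot\mu\,\langle\zeta_i,f_i\rangle\dd s\qquad(i=0,1)
\end{equation}
for all $f_1\in\cF$ and all $f_0\in L^p(0,2;\WW)$ with $\ell(f_0)=0$.
\end{proposition}

\begin{proof}
By \eqref{lin2}, the right side of \eqref{transp} is the value of
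$-J'_yL^{-1}\in\cD'$ at $(f_0,f_1,f_2,-\ell(f_0))$. This gives existence and uniqueness.
The first two components of $-J'_yL^{-1}$ are represented by $L^{p'}$ functions, since
$\WW$ and $L^p(\Omega)$ are reflexive.
\end{proof}

The Hamiltonian along the trajectory is the function
\begin{equation}\label{ham}
\cH=c(y_0,y_1,\xi)-\langle\zeta_0,y_1\rangle-\langle\zeta_1,F\rangle\ \in L^1(0,2).
\end{equation}

\begin{remark}[Comparison with \cite{Court}]\label{compare}
Identity \eqref{transp} is that of \cite[Definition~4.6]{Court}, where $\zeta_N$ is
written as the trace of $\zeta_1$ and $f_0$ is taken in $\cV$. Every $f_0\in\cV$ for which
\eqref{lin} is solvable lies in $\cD_0$. Our larger test space does not affect $\cH$.
Indeed, $\ell(y_1)=0$, so $\langle\zeta_0,y_1\rangle$ is already determined by the test
functions $f_0=\psi y_1\in\cV$ with $\psi\in C_c^\infty(0,2)$.

In \cite{Court} the Hamiltonian is introduced formally, in the integrated form
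\[
c-\langle\zeta_0,y_1\rangle-\langle\zeta_1,f(\xi)\rangle
+\langle\nabla\zeta_1,\kappa\nabla y_1+\sigma(\nabla y_0)\rangle
+\langle\zeta_1,\pp N-g^\tau\rangle_{\Gamma_N}+\pi\,\big(V(y_0)-V(u_0)\big),
\]
except that the constant $V(u_0)$ is not printed. Here $\pi$ is the multiplier of the
volume constraint, and its term vanishes on admissible states. Green's formula and the
boundary condition turn the rest into \eqref{ham}. The proof of
\cite[Proposition~4.8]{Court} identifies the Hamiltonian with \eqref{ham} in the same way.
The form \eqref{ham} has the advantage of needing no derivative or trace of $\zeta_1$.
\end{remark}

\subsection{First-order necessary conditions}

\begin{theorem}\label{main}
In the setting of Section~\ref{sec-not}, assume \textup{(A)} and \textup{(B)}. Let
$(y,\xi,\tau)$ be a local maximizer of \eqref{pb} with $y$ nondegenerate, and let
$(\zeta_0,\zeta_1,\zeta_N)$ be its adjoint state. Then
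\begin{equation}\label{opt1}
c'_\xi(y_0,y_1,\xi)-f'(\xi)^*\zeta_1=0,
\end{equation}
in the sense that
$\int_0^2\dot\mu\,\big(c'_\xi\hat\xi-\langle\zeta_1,f'(\xi)\hat\xi\rangle\big)\dd s=0$ for
all $\hat\xi\in\cX$. If $g^\tau$ does not depend on $\tau$, then also
\begin{equation}\label{opt2}
\int_0^2\dot\mu_\tau\,\cH\dd s=0 .
\end{equation}
More generally, if $\p_\tau g^\tau$ exists in $\cG$ at $\tau$, the integral in
\eqref{opt2} equals $\zeta_N(\p_\tau g^\tau)$.
\end{theorem}

\begin{proof}
Along the curve of Proposition~\ref{curve}, $J$ has a local maximum at $\rho=0$. Hence
\[
0=J'_yz+\int_0^2\dot\mu\,c'_\xi\hat\xi\dd s+\hat\tau\int_0^2\dot\mu_\tau\,c\dd s .
\]
The first component $f_0$ of \eqref{tangent} satisfies $\ell(f_0)=0$, because
$\ell(y_1)=0$. So \eqref{tangent} has the form \eqref{lin2}, and we may evaluate $J'_yz$
by \eqref{transp} and \eqref{dens}. We get
\[
0=\int_0^2\dot\mu\,\big(c'_\xi\hat\xi-\langle\zeta_1,f'(\xi)\hat\xi\rangle\big)\dd s
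+\hat\tau\Big(\int_0^2\dot\mu_\tau\,\cH\dd s-\zeta_N(\p_\tau g^\tau)\Big),
\]
where the last term is absent if $\hat\tau=0$. Take first $\hat\tau=0$, and then
$(\hat\xi,\hat\tau)=(0,1)$.
\end{proof}

Suppose that $c$ and $f$ act pointwise in time and that $\cX$ is a Lebesgue space in
time, such as the space $L^p(0,2;W^{1,p}(\omega))$, $\omega\subset\Omega$, proposed in
\cite{Court}. Then replacing $\hat\xi$ by $\hat\xi/\dot\mu$ removes the weight from
\eqref{opt1}.

\subsection{Formulation in the original time}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main}, with $g^\tau$ independent of $\tau$, the
function $H=\cH\circ\mu(\cdot,\tau)^{-1}$ satisfies
\begin{equation}\label{means}
\frac1\tau\int_0^\tau H\dd t=\frac1{T-\tau-\varepsilon}\int_{\tau+\varepsilon}^TH\dd t .
\end{equation}
\end{corollary}

\begin{proof}
Put $t=\mu(s,\tau)$ in \eqref{opt2}. The factor $\dot\mu_\tau/\dot\mu$ takes the values
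$1/\tau$, $0$ and $-1/(T-\tau-\varepsilon)$ on the three subintervals.
\end{proof}

Since $\dot\mu\dd s=\mathrm dt$, condition \eqref{opt1} keeps its form on $(0,T)$, with
the usual pairing. Together with \eqref{means}, this is \cite[Corollary~4.10]{Court},
once the adjoint state is restored in the first identity printed there and the Jacobian
$1/\dot\mu$ in the second.

\section{Conclusion}

The substitution \eqref{subst} trades the pressure and the volume constraint for a
one-dimensional Dirichlet problem. It gives maximal regularity at every nondegenerate
state directly, after which the optimality conditions are a matter of differential
calculus. The argument relies on the damping $\kappa>0$. It does not address the
existence of a maximizer.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{smooth}}\label{app-lem}

By (F1), $y_0\mapsto N(y_0)$ is a continuous polynomial from $W^{\beta,p}(0,T;\WW)$ to
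$W^{\beta,p}(0,T;W^{1-1/p,p}(\Gamma_N))$. Hence $\pp N(y_0)$ is a continuous polynomial
with values in $W^{\alpha,p}(0,T;W^{1-1/p,p}(\Gamma_N))\subset\cG$. By \eqref{piola}, (F1)
and Theorem~\ref{heat}(a), $V'(y_0)y_1$ is a continuous polynomial with values in $\cQ$.

For the terms containing $\sigma$, consider the Banach algebra
\[
\cA=C([0,T];W^{1,p}(\Omega))\cap C^{1/2}([0,T];C(\overline\Omega)).
\]
Since $\alpha<\frac12$, the map $A\mapsto(\divg A,An)$ is bounded from matrices over
$\cA$ to $\cF\times\cG$. Also $W^{\beta,p}(0,T;\WW)\subset C^\gamma([0,T];\WW)$ with
$\gamma=1-\frac3{2p}>\frac12$. So it suffices to show that $A\mapsto\sigma(A)$ is $C^1$
from $C^\gamma([0,T];W^{1,p}(\Omega))$ to $\cA$.

Applying the derivative in (A) to constant matrices shows that $A\mapsto\sigma'(A)$ maps
$W^{1,p}(\Omega)$ continuously into $W^{1,p}(\Omega)$. For $p>d$, a function that maps
$W^{1,p}(\Omega;\R^k)$ into $W^{1,p}(\Omega)$ by composition is locally Lipschitz
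\cite{MM}. Thus $\sigma'$ is locally Lipschitz. (For a $C^3$ strain energy this is
immediate.)

Let $A_j\to A$ in $C^\gamma([0,T];W^{1,p}(\Omega))$. Then $\sigma'(A_j)\to\sigma'(A)$ in
$C([0,T];W^{1,p}(\Omega))$, because $[0,T]$ is compact. The sequence $\sigma'(A_j)$ is
also bounded in $C^\gamma([0,T];C(\overline\Omega))$. Since $\gamma>\frac12$,
interpolation of H\"older norms gives convergence in $\cA$. So $A\mapsto\sigma'(A)$ is
continuous with values in $\cA$, and the same holds for $\sigma$. The identity
\[
\sigma(A+B)-\sigma(A)=\int_0^1\sigma'(A+\theta B)B\dd\theta
\]
in the algebra $\cA$ now gives the claim. \qed

\subsection{Two examples}\label{app-ex}

These examples justify the conventions stated in the Introduction, and are not used in
the proofs. In both, $\sigma$ is the Saint Venant--Kirchhoff stress, $u_0=\dot u_0=0$,
$\varepsilon=0$ and $\phi=0$. Small forces, and small loads vanishing at $t=0$, produce
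small solutions of \eqref{state}, by Proposition~\ref{iso} at $y=0$ and the inverse
function theorem. Recall that \eqref{opt2} is equivalent to \eqref{means}.

\paragraph{The volume term must be normalized.}
Take $g=0$ and a small nonzero force $f$ independent of $t$ and $\xi$, so that
$u\not\equiv0$. Let $c=(V(y_0)-|\Omega|)\,\|y_0\|_{L^2}^2$. Then $J=0$ on all admissible
triples, so every $\tau$ is optimal. Moreover
$J'_yz=\int_0^2\dot\mu\,\|y_0\|_{L^2}^2\,\ell(z_0)\dd s$. Hence the adjoint state is zero,
and the multiplier of the volume constraint is $\pi=-\|y_0\|_{L^2}^2$. With $\pi V(y_0)$
in place of $\pi(V(y_0)-V(u_0))$, the Hamiltonian would be
$-|\Omega|\,\|u(t)\|_{L^2}^2$. As $\tau\to0$, the left side of \eqref{means} would tend to
zero and the right side to a negative number.

\paragraph{The load term cannot be omitted.}
Take $f=0$ and $g(t)=t\,e$, where $e\neq0$ is a small smooth tangent field on $\Gamma_N$.
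For small $y_0$, the fields $e$ and $N(y_0)$ are linearly independent in
$L^2(\Gamma_N)$. Let $e^*(y_0)$ be the element of their span with $(e,e^*)=1$ and
$(N(y_0),e^*)=0$, and put
\[
c=\big(\kappa\p_ny_1+\sigma(\nabla y_0)n,\ e^*(y_0)\big)_{L^2(\Gamma_N)}
=\big(E(y,\tau)_3,\ e^*(y_0)\big)_{L^2(\Gamma_N)} .
\]
On small admissible states the boundary condition gives $c=t$. So $J=T^2/2$, and every
$\tau$ is locally optimal. Since $(e,e^*(y_0))$ is constant,
$J'_yz=\int_0^2\dot\mu\,((Lz)_3,e^*)\dd s$. Hence $\zeta_0=\zeta_1=0$ and $H(t)=t$, and
\[
\int_0^2\dot\mu_\tau\,\cH\dd s=\frac\tau2-\frac{T+\tau}2=-\frac T2\neq0 .
\]
This agrees with Theorem~\ref{main}, since
$\zeta_N(\p_\tau g^\tau)=-\int_0^2\dot\mu\,\p_\tau\mu\dd s=-T/2$.

\end{document}
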